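# A Short Proof of the Non-Ergodic Rates of Alternating Proximal Augmented Lagrangian Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Tran-Dinh's $\mathcal O(1/k)$ last-iterate guarantee for the non-ergodic alternating proximal augmented Lagrangian algorithm (NEAPAL), with the original assumptions and constants. The idea is to eliminate the multiplier before estimating anything. After a rescaling, the penalty and momentum parameters disappear as well, and the algorithm becomes a single primal inclusion. One inner product and one completed square then show that an energy decreases. The same computation gives the $\mathcal O(1/k^2)$ guarantee in the semi-strongly convex case. As by-products, we obtain smaller constants and, under a nondegeneracy condition, convergence of the iterates to a single solution.

## 1 Introduction

**Problem statement:** We study the convex program

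$$F^\star:=\min_{z=(x,y)}\big\{F(z):=f(x)+g(y)\ \text{ s.t. }\ Ax+By=c\big\},\tag{1}$$

where $g(y)=\sum_{i=1}^m g_i(y_i)$, $By=\sum_{i=1}^m B_iy_i$, and no smoothness is assumed. Tran-Dinh [13] proposed two algorithms for (1). His main result, [13, Theorem 3.1], bounds the objective residual and the feasibility gap of the first one by explicit multiples of $1/k$ at the last iterate. Its companion, [13, Theorem 3.2], gives $1/k^2$ for the second one when $g$ is strongly convex. We prove both results from first principles.

**Our approach:** We regard $k(z^k-z^\star)$ as a position. The auxiliary sequence of the algorithm then supplies the velocity, and the multiplier is a fixed affine function of the position. Substituting this function into the optimality conditions of the subproblems leaves a discrete Newton equation. As in mechanics, we multiply the equation by the velocity and sum.

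**Our contribution:** The paper contains the following results.

(a) We prove [13, Theorem 3.1] without a merit function based on the augmented Lagrangian, a descent lemma, a comparison of successive penalties, or an estimate on the dual sequence. The whole proof is in Supplementary Documents A and B.

(b) We prove [13, Theorem 3.2], for both options of the algorithm, by the same computation.

(c) We reduce the constants in both theorems, and give conditions under which the iterates themselves converge.

**Related work:** The analysis in [13] follows the merit-function template also used in [14, 15]. It builds a model of the augmented term, derives a descent inequality, and then accounts separately for the changes in the penalty and in the multiplier. Our energy agrees with the quantity telescoped in [13, Lemma B.3] once the multiplier is substituted. What we simplify is the proof that it decreases.

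Several other analyses treat related algorithms. Li and Lin [5] obtain a non-ergodic $\mathcal O(1/k)$ rate for an accelerated linearized ADMM. Luo and Zhang [7] are the closest to us in technique, since they also work directly with subgradient inclusions. Their Lyapunov function contains a dual distance. They estimate its four terms one by one and obtain feasibility from a further argument. Sabach and Teboulle [11] unify many Lagrangian methods through an inequality for the primal map, which must be verified for each method. Zhang et al. [17] derive last-iterate rates briefly from such an inequality. They verify it for the exact proximal augmented Lagrangian step, which neither alternates nor linearizes.

Our individual tools have precedents. Summing the dual update appears in [5, Lemma 1] and [6], where it turns a bound on multipliers into a bound on feasibility. We use it at the outset, to remove the multiplier. Dilated coordinates were used for accelerated gradient flows by Suh, Roh, and Ryu [12]. Inequality (12) below underlies quasi-monotone subgradient methods [9] and anytime online-to-batch conversion [2]. For point convergence we subtract two energies, as Jang and Ryu [4] do for Nesterov's method; see also [1], and [3] for other accelerated augmented Lagrangian methods.

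**Paper organization:** Section 2 gives the assumption and converts an energy bound into error bounds. Section 3 states the algorithms and their guarantees. Section 4 contains two examples. The proofs are in Supplementary Documents A–E.

**Notations:** All spaces are finite-dimensional and Euclidean. We put $K:=[A,\ B]$, so that the constraint reads $Kz=c$. For $M\succeq0$, we write $\|v\|_M^2:=\langle v,Mv\rangle$. The point $\mathrm{prox}_{g/\beta}(w)$ minimizes $g+\frac\beta2\|\cdot-w\|^2$, and its $m$ blocks can be computed in parallel. Finally, $L_B$ is any positive number with $L_B\ge\|B\|^2$. This covers both choices in [13], because $\|B\|^2=\|\sum_iB_iB_i^\top\|\le m\max_i\|B_i\|^2$.

## 2 Fundamental assumption and optimality bounds

Let $\mathcal L(z,\lambda):=F(z)-\langle\lambda,Kz-c\rangle$. As in [13], the following assumption is in force throughout.

**Assumption 2.1.** The functions $f$ and $g_i$ are proper, closed, and convex, and $\mathcal L$ has a saddle point $(z^\star,\lambda^\star)$.

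We fix any saddle point. Then $Kz^\star=c$, $F(z^\star)=F^\star$, and

$$F(z)-F^\star\ge\langle\lambda^\star,Kz-c\rangle\quad\text{for all }z.\tag{2}$$

Both algorithms start from $z^0\in\mathrm{dom}(F)$, a multiplier $\hat\lambda^0$, and parameters $\rho_0>0$ and $\gamma_0\ge0$. With these data we define

$$\begin{aligned}
G(z)&:=F(z)-F^\star-\langle\hat\lambda^0,Kz-c\rangle,\\
R_0^2&:=\gamma_0\|x^0-x^\star\|^2+2\rho_0L_B\|y^0-y^\star\|^2,\\
R_d(\sigma)&:=\|\hat\lambda^0-\lambda^\star\|+\sqrt{\|\hat\lambda^0-\lambda^\star\|^2+\sigma R_0^2},\qquad R_d:=R_d(\rho_0).
\end{aligned}\tag{3}$$

The function $G$ is convex and $G(z^\star)=0$. The next lemma is a form of [13, Lemma 2.1], and we prove it in Supplementary Document A.

**Lemma 2.1.** *Let $T,\sigma>0$, $z\in\mathrm{dom}(F)$, and $u:=T(Kz-c)$. If*

$$T\,G(z)+\tfrac\sigma2\|u\|^2\le\tfrac12R_0^2,\tag{4}$$

*then*

$$|F(z)-F^\star|\le\frac{\max\{\sigma R_0^2+\|\hat\lambda^0\|^2,\ 2R_d(\sigma)\|\lambda^\star\|\}}{2\sigma T}\quad\text{and}\quad\|Kz-c\|\le\frac{R_d(\sigma)}{\sigma T}.\tag{5}$$

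## 3 The NEAPAL algorithms and their convergence rates

Both algorithms of [13] use the following $x$-step:

$$\begin{aligned}
x^{k+1}&\in\arg\min_x\Big\{f(x)-\langle\hat\lambda^k,Ax\rangle+\tfrac{\rho_k}2\|Ax+B\hat y^k-c\|^2+\tfrac{\gamma_k}2\|x-\hat x^k\|^2\Big\},\\
r^k&:=Ax^{k+1}+B\hat y^k-c.
\end{aligned}\tag{6}$$

When $\gamma_k=0$, a minimizer is assumed to exist, as in [13], and any one may be taken.

### 3.1 The nonstrongly convex case

---

**Algorithm 1** (NEAPAL [13]). Set $\tilde z^0:=z^0$. For $k=0,1,\dots$:

1. Set $\tau_k:=\frac1{k+1}$, $\rho_k:=\rho_0(k+1)$, and $\beta_k:=2L_B\rho_k$.
2. Set $\hat z^k:=(1-\tau_k)z^k+\tau_k\tilde z^k$.
3. Compute $x^{k+1}$ and $r^k$ by (6).
4. Set $y^{k+1}:=\mathrm{prox}_{g/\beta_k}\big(\hat y^k-\frac1{\beta_k}B^\top(\rho_kr^k-\hat\lambda^k)\big)$.
5. Set $\tilde z^{k+1}:=\tilde z^k+\frac1{\tau_k}(z^{k+1}-\hat z^k)$.
6. Set $\hat\lambda^{k+1}:=\hat\lambda^k-\frac{\rho_0}2(K\tilde z^{k+1}-c)$.
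7. Choose $0\le\gamma_{k+1}\le\frac{k+2}{k+1}\gamma_k$.

---

The main theorem is proved in Supplementary Document B.

**Theorem 3.1.** *For every $k\ge1$, the iterates of Algorithm 1 satisfy*

$$|F(z^k)-F^\star|\le\frac{\max\{\rho_0R_0^2+\|\hat\lambda^0\|^2,\ 2R_d\|\lambda^\star\|\}}{2\rho_0k}\quad\text{and}\quad\|Ax^k+By^k-c\|\le\frac{R_d}{\rho_0k}.\tag{7}$$

*Moreover, the sharper bounds (5) hold with $z=z^k$, $T=k$, and $\sigma=\frac32\rho_0$.*

The bounds (7) are exactly those of [13, Theorem 3.1]. The table shows what happens to the stages of the original proof. Numbers in the left column refer to [13].

| Stage in [13] | In the present proof |
|---|---|
| Model of the augmented term and descent inequality: (12)–(17), Lemma B.1 | Not needed: the optimality conditions are used as they stand |
| Passage from penalty $\rho_{k-1}$ to $\rho_k$: (25)–(26) | Not needed: the rescaling absorbs $\rho_k$ |
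| Change of multiplier and dual distance estimate: (27)–(29) | Replaced by a closed formula for $\hat\lambda^k$ |
| Matching of the parameter sequences: Lemma B.3 | Only monotonicity of $\gamma_k/(k+1)$ remains |

### 3.2 The semi-strongly convex case

Now let each $g_i$ be $\mu_{g_i}$-strongly convex, so that $g$ is strongly convex with parameter $\mu_g:=\min_i\mu_{g_i}>0$.

---

**Algorithm 2** (scvx-NEAPAL [13]). Take $0<\rho_0\le\frac{\mu_g}{4L_B}$, $\tau_0:=1$, and $\tilde z^0:=z^0$. For $k=0,1,\dots$:

1. Set $\rho_k:=\rho_0/\tau_k^2$, $\gamma_k:=\gamma_0$, and $\beta_k:=2L_B\rho_k$.
2. Set $\hat z^k:=(1-\tau_k)z^k+\tau_k\tilde z^k$.
3. Compute $x^{k+1}$ and $r^k$ by (6), and set $\tilde x^{k+1}:=\tilde x^k+\frac1{\tau_k}(x^{k+1}-\hat x^k)$.
4. Set $\tilde y^{k+1}:=\mathrm{prox}_{g/(\tau_k\beta_k)}\big(\tilde y^k-\frac1{\tau_k\beta_k}B^\top(\rho_kr^k-\hat\lambda^k)\big)$.
5. Set $\hat\lambda^{k+1}:=\hat\lambda^k-\frac{\rho_k\tau_k}2(K\tilde z^{k+1}-c)$.
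6. Use one of two updates:
   - **Option 1:** $y^{k+1}:=(1-\tau_k)y^k+\tau_k\tilde y^{k+1}$.
   - **Option 2:** $y^{k+1}:=\mathrm{prox}_{g/(\rho_kL_B)}\big(\hat y^k-\frac1{\rho_kL_B}B^\top(\rho_kr^k-\hat\lambda^0)\big)$.
7. Set $\tau_{k+1}:=\frac{\tau_k}2\big(\sqrt{\tau_k^2+4}-\tau_k\big)$.

---

The next theorem is proved in Supplementary Document D.

**Theorem 3.2.** *For every $k\ge1$, and with either option, the iterates of Algorithm 2 satisfy*

$$|F(z^k)-F^\star|\le\frac{2\max\{\rho_0R_0^2+\|\hat\lambda^0\|^2,\ 2R_d\|\lambda^\star\|\}}{\rho_0(k+1)^2}\quad\text{and}\quad\|Ax^k+By^k-c\|\le\frac{4R_d}{\rho_0(k+1)^2}.\tag{8}$$

This implies [13, Theorem 3.2], which has the larger constant $R_d(2\rho_0)$ in place of $R_d$. We have restored the symbol $\max$, which is missing before the braces in that statement.

### 3.3 Optimality of the rates and convergence of the iterates

The two results here are complements. Neither is used to prove Theorems 3.1 and 3.2.

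In [13], the rates are called optimal on the basis of lower bounds quoted from [5, 16]. Supplementary Document C gives a direct justification by the standard chain construction [8, 10].

**Proposition 3.3.** *Consider methods which, when $A=0$, $g=\frac\mu2\|\cdot\|^2$, and the starting points are zero, produce*
$$y^k\in\mathcal K_k:=\mathrm{span}\{(B^\top B)^jB^\top c:\ 0\le j<k\}.$$
*Algorithms 1 and 2 are such methods. For each $k\ge1$ and each of (7) and (8), there is an instance on which every such method has a feasibility gap of at least an absolute positive constant times the stated bound.*

The theorems of [13] also speak of convergence to a solution, and specify that this means decay of the two residuals. The points $z^k$ need not converge without a further condition (Section 4.2). Supplementary Document E shows that the following conditions suffice.

**Proposition 3.4.** *The iterates $z^k$ converge to a solution of (1) in each of these cases:*

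*(a) Algorithm 1 is used, and $A$ is injective or $\inf_k\gamma_k/(k+1)>0$.*

*(b) Algorithm 2 is used, and $A$ is injective or $\gamma_0>0$.*

## 4 Examples

In both examples $x,y\in\mathbb R$, $A=0$, $B=1$, $c=0$, and $y^0=\hat\lambda^0=0$.

### 4.1 Sharpness of the objective bound

Fix $N\ge1$. Take $f(x)=|x|/(N+1)$, $g=0$, $x^0=1$, and $\gamma_k=k+1$. Then $\lambda^\star=0$ and $R_0=1$. By induction, Algorithm 1 gives

$$\tilde x^k=1-\frac{k}{N+1}\quad\text{and}\quad x^k=1-\frac{k+1}{2(N+1)}>0\qquad(1\le k\le N).$$

Hence $F(z^N)-F^\star=\frac1{2(N+1)}$, while the bound in (7) is $\frac1{2N}$.

### 4.2 Residual convergence without point convergence

Take $f=0$, $g(y)=y^2/2$, and $\gamma_0=0$. Every $x$ solves (6), so either algorithm may output $z^k=((-1)^k,0)$. Both residuals vanish, but the sequence has no limit.

## 5 Conclusion

The multiplier in Algorithm 1 is determined by the current residual. Once it is substituted and the iterates are rescaled, the last-iterate rate follows from a single inner product. The semi-strongly convex variant needs only different weights and one comparison for its extra proximal step.

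---

# Supplementary Documents

## A The proof of Lemma 2.1: Optimality bounds

Multiplying (4) by $2\sigma$ and completing the square gives

$$2\sigma T\big(F(z)-F^\star\big)+\|\sigma u-\hat\lambda^0\|^2\le\sigma R_0^2+\|\hat\lambda^0\|^2,$$

which bounds $F(z)-F^\star$ from above. By (2), $T(F(z)-F^\star)\ge\langle\lambda^\star,u\rangle$. Inserting this in the last display yields

$$\|\sigma u-(\hat\lambda^0-\lambda^\star)\|^2\le\sigma R_0^2+\|\hat\lambda^0-\lambda^\star\|^2.$$

Hence $\sigma\|u\|\le R_d(\sigma)$, which is the feasibility bound. Finally, $T(F(z)-F^\star)\ge\langle\lambda^\star,u\rangle\ge-\|\lambda^\star\|R_d(\sigma)/\sigma$. $\square$

## B Convergence analysis of Algorithm 1

Define

$$u^k:=k(Kz^k-c),\qquad v^k:=\tilde z^k-z^\star,\qquad M_k:=\mathrm{diag}\Big(\tfrac{\gamma_k}{k+1}\mathbb I,\ 2\rho_0L_B\mathbb I\Big).$$

**Lemma B.1.** *The energy $E_k:=kG(z^k)+\frac{3\rho_0}4\|u^k\|^2+\frac12\|v^k\|_{M_k}^2$ is nonincreasing.*

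*Proof.* We first eliminate the multiplier. Steps 2 and 5 give

$$(k+1)(z^{k+1}-\hat z^k)=v^{k+1}-v^k\quad\text{and}\quad v^{k+1}=(k+1)z^{k+1}-kz^k-z^\star.\tag{9}$$

Put $d:=Kv^{k+1}=K\tilde z^{k+1}-c$ and $e:=B(\tilde y^{k+1}-\tilde y^k)$. By (9), we have $(k+1)r^k=u^{k+1}-e$ and $d=u^{k+1}-u^k$. Since $u^0=0$, Step 6 sums to

$$\hat\lambda^k=\hat\lambda^0-\tfrac{\rho_0}2u^k.\tag{10}$$

The optimality conditions of Steps 3 and 4 together read

$$K^\top(\hat\lambda^k-\rho_kr^k)-(k+1)M_k(z^{k+1}-\hat z^k)\in\partial F(z^{k+1}).$$

As $\partial G=\partial F-K^\top\hat\lambda^0$, substitution gives

$$\xi:=-\rho_0K^\top\big(u^{k+1}+\tfrac12u^k-e\big)-M_k(v^{k+1}-v^k)\in\partial G(z^{k+1}).\tag{11}$$

We now multiply by $v^{k+1}$. Add the subgradient inequalities for $\xi$ at the points $z^k$ and $z^\star$, with weights $k$ and $1$. By (9) and $G(z^\star)=0$,

$$(k+1)G(z^{k+1})-kG(z^k)\le\langle\xi,v^{k+1}\rangle.\tag{12}$$

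Since $u^{k+1}+\frac12u^k=\frac34(u^{k+1}+u^k)+\frac14d$, the right-hand side equals

$$\begin{aligned}
&\tfrac{3\rho_0}4\big(\|u^k\|^2-\|u^{k+1}\|^2\big)+\tfrac12\big(\|v^k\|_{M_k}^2-\|v^{k+1}\|_{M_k}^2\big)\\
&\qquad-\Big[\tfrac{\rho_0}4\|d\|^2-\rho_0\langle d,e\rangle+\tfrac12\|v^{k+1}-v^k\|_{M_k}^2\Big].
\end{aligned}$$

The last term in the bracket is at least $\rho_0L_B\|\tilde y^{k+1}-\tilde y^k\|^2\ge\rho_0\|e\|^2$. The bracket is therefore at least $\rho_0\|\frac12d-e\|^2\ge0$. Step 7 gives $M_{k+1}\preceq M_k$, so $E_{k+1}\le E_k$. $\square$

***The proof of Theorem 3.1.*** By Lemma B.1, $E_k\le E_0=\frac12R_0^2$. Thus (4) holds with $z=z^k$, $T=k$, and any $\sigma\in(0,\frac32\rho_0]$. Apply Lemma 2.1 with $\sigma=\rho_0$ and with $\sigma=\frac32\rho_0$. $\square$

## C Lower bound on the convergence rates

***The proof of Proposition 3.3.*** When $g=\frac\mu2\|\cdot\|^2$, its proximal operators are scalar multiplications. Induction then shows, for both algorithms, that $y^k,\tilde y^k\in\mathcal K_k$ and $\hat\lambda^k\in B\mathcal K_k+\mathbb Rc$.

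Fix $k\ge1$ and put $N:=k+1$. Take $f=0$, $A=0$, $x^\star=x^0=0$, and $c=(1,0,\dots,0)\in\mathbb R^N$. Define $(By)_i:=y_i-y_{i-1}$ for $1\le i\le N$, where $y_0:=0$. Since $B^\top c=c$ and $B^\top B$ is tridiagonal, every $y\in\mathcal K_k$ has $y_N=0$. The entries of $By-c$ then sum to $-1$, so

$$\|By-c\|\ge N^{-1/2}.$$

On the other hand, $L_B:=\|B\|^2\le4$, $y^\star=(1,\dots,1)$, and $\lambda_i^\star=\mu(N+1-i)$. With $\rho_0=1$, this gives $R_d\le2\mu N^{3/2}+\sqrt{8N}$. For $\mu=0$, the feasibility bound in (7) is at most $6N^{-1/2}$. For $\mu=16$, the choice $\rho_0=1$ is admissible in Algorithm 2, and the feasibility bound in (8) is at most $136N^{-1/2}$. $\square$

## D Convergence analysis of Algorithm 2

Put $t_k:=1/\tau_k$ and $t_{-1}:=0$. Step 7 and $t_0=1$ give $t_k^2=t_{k-1}^2+t_k$, so $t_k-t_{k-1}=t_k/(t_k+t_{k-1})\in[\frac12,1]$. Hence $t_{k-1}\ge\frac{k+1}2$ for $k\ge1$, and $t_{k+1}\le2t_k$ for $k\ge0$. In particular,

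$$\beta_{k+1}-\beta_k=2\rho_0L_Bt_{k+1}\le\mu_gt_k.\tag{13}$$

We keep $v^k:=\tilde z^k-z^\star$, and now define

$$u^k:=t_{k-1}^2(Kz^k-c),\qquad q^k:=\tfrac2{\rho_0}(\hat\lambda^0-\hat\lambda^k),\qquad M_k:=\mathrm{diag}(\gamma_0\mathbb I,\ \beta_k\mathbb I),$$

$$P_k(z):=t_{k-1}^2G(z)+\tfrac{\rho_0}2\|t_{k-1}^2(Kz-c)\|^2.$$

Under Option 1 we have $q^k=u^k$, as in (10). We keep the two vectors separate in order to cover Option 2.

**Lemma D.1.** *The energy $E_k:=P_k(z^k)+\frac{\rho_0}4\|q^k\|^2+\frac12\|v^k\|_{M_k}^2$ is nonincreasing.*

*Proof.* Let $\bar z=(x^{k+1},\bar y):=(1-\tau_k)z^k+\tau_k\tilde z^{k+1}$ be the point that Option 1 would produce. Thus $t_k^2\bar z=t_{k-1}^2z^k+t_k\tilde z^{k+1}$. Put

$$d:=t_kKv^{k+1},\qquad\delta:=t_k(\tilde y^{k+1}-\tilde y^k)=t_k^2(\bar y-\hat y^k),\qquad e:=B\delta.$$

Then $q^{k+1}=q^k+d$, $\ t_k^2(K\bar z-c)=u^k+d$, and $t_k^2r^k=u^k+d-e$. The optimality conditions of Steps 3 and 4 become

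$$\xi=(\xi_x,\xi_y):=-\rho_0K^\top\big(\tfrac12q^k+u^k+d-e\big)-\tau_kM_k(v^{k+1}-v^k)\in\partial G(x^{k+1},\tilde y^{k+1}).$$

Write $G(x,y)=G_1(x)+G_2(y)$ with $G_1(x^\star)=G_2(y^\star)=0$. For $G_1$, argue as in (12) with weights $t_{k-1}^2$ and $t_k$. For $G_2$, use Jensen's inequality and then strong convexity. This gives

$$\begin{aligned}
t_k^2G_1(x^{k+1})-t_{k-1}^2G_1(x^k)&\le t_k\langle\xi_x,\tilde x^{k+1}-x^\star\rangle,\\
t_k^2G_2(\bar y)-t_{k-1}^2G_2(y^k)\le t_kG_2(\tilde y^{k+1})&\le t_k\langle\xi_y,\tilde y^{k+1}-y^\star\rangle-\tfrac{\mu_gt_k}2\|\tilde y^{k+1}-y^\star\|^2.
\end{aligned}\tag{14}$$

The two inner-product terms add up to

$$\begin{aligned}
t_k\langle\xi,v^{k+1}\rangle={}&\tfrac{\rho_0}4\big(\|q^k\|^2-\|q^{k+1}\|^2\big)+\tfrac{\rho_0}2\big(\|u^k\|^2-\|u^k+d\|^2\big)+\tfrac12\big(\|v^k\|_{M_k}^2-\|v^{k+1}\|_{M_k}^2\big)\\
&-\Big[\tfrac{\rho_0}4\|d\|^2-\rho_0\langle d,e\rangle+\tfrac12\|v^{k+1}-v^k\|_{M_k}^2\Big].
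\end{aligned}$$

Let $H:=L_B\mathbb I-B^\top B\succeq0$. The last term in the bracket is at least $\rho_0L_B\|\delta\|^2=\rho_0\|e\|^2+\rho_0\|\delta\|_H^2$. Completing the same square as before, the bracket is at least $\rho_0\|\delta\|_H^2$. Adding the two lines of (14) and using (13), we obtain

$$P_{k+1}(\bar z)+\rho_0\|\delta\|_H^2+\tfrac{\rho_0}4\|q^{k+1}\|^2+\tfrac12\|v^{k+1}\|_{M_{k+1}}^2\le E_k.\tag{15}$$

**Option 1:** Here $z^{k+1}=\bar z$, so (15) gives $E_{k+1}\le E_k$.

**Option 2:** Here $y^{k+1}$ minimizes

$$g(y)+\langle\rho_kr^k-\hat\lambda^0,B(y-\hat y^k)\rangle+\tfrac{\rho_kL_B}2\|y-\hat y^k\|^2.$$

Since $Ax^{k+1}+By-c=r^k+B(y-\hat y^k)$, this function multiplied by $t_k^2$ equals, up to a constant,

$$P_{k+1}(x^{k+1},y)+\tfrac{\rho_0}2\|t_k^2(y-\hat y^k)\|_H^2.$$

Comparing its values at $y^{k+1}$ and $\bar y$ yields $P_{k+1}(z^{k+1})\le P_{k+1}(\bar z)+\frac{\rho_0}2\|\delta\|_H^2$. Again (15) gives $E_{k+1}\le E_k$. $\square$

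***The proof of Theorem 3.2.*** By Lemma D.1, $P_k(z^k)\le E_k\le E_0=\frac12R_0^2$. Apply Lemma 2.1 with $\sigma=\rho_0$ and $T=t_{k-1}^2\ge\frac{(k+1)^2}4$. $\square$

## E Convergence of the iterates

***The proof of Proposition 3.4.*** Since $F$ is closed, (7) and (8) show that every cluster point of $\{z^k\}$ solves (1). Every solution forms a saddle point with $\lambda^\star$, so it may serve as $z^\star$ in Lemmas B.1 and D.1.

For both algorithms, $E_k-\frac12\|v^k\|_{M_k}^2$ does not depend on the choice of $z^\star$. By (2), it is at least

$$\langle\lambda^\star-\hat\lambda^0,u^k\rangle+\tfrac{\rho_0}2\|u^k\|^2\ge-\tfrac1{2\rho_0}\|\lambda^\star-\hat\lambda^0\|^2.$$

Hence $E_k$ converges and $\|v^k\|_{M_k}$ is bounded. Subtracting the energies of two solutions $z'$ and $z''$, with $h:=z'-z''$, shows that

$$\big\langle\tilde z^k-\tfrac12(z'+z''),\,M_kh\big\rangle\ \text{ converges.}\tag{16}$$

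(a) The bound on $\|v^k\|_{M_k}$ shows that $\{\tilde y^k\}$ is bounded. It also bounds $\{\tilde x^k\}$ if $\inf_k\gamma_k/(k+1)>0$. If instead $A$ is injective, then $\{\tilde x^k\}$ is bounded because $Kv^{k+1}=u^{k+1}-u^k$ is bounded by (7). By (9), $z^k=\frac1k\sum_{j=1}^k\tilde z^j$, so $\{z^k\}$ is bounded too.

Let $z'$ and $z''$ be cluster points of $\{z^k\}$, and let $M:=\lim_kM_k$. By (16) and boundedness, $\langle\tilde z^k,Mh\rangle$ converges. So does its running mean $\langle z^k,Mh\rangle$. Passing to the two cluster points gives $\langle h,Mh\rangle=0$, and hence $y'=y''$. Then $x'=x''$, either because $M\succ0$, or because $Ax'=Ax''$ and $A$ is injective.

(b) Since $z^\star$ minimizes $\mathcal L(\cdot,\lambda^\star)$, strong convexity and (8) give

$$\tfrac{\mu_g}2\|y^k-y^\star\|^2\le\mathcal L(z^k,\lambda^\star)-F^\star\to0.$$

Thus $y^k\to y^\star$ and $Ax^k\to Ax^\star$, which settles the injective case.

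If $\gamma_0>0$, then $\{\tilde x^k\}$ is bounded. So are its weighted means $x^k=t_{k-1}^{-2}\sum_{j<k}t_j\tilde x^{j+1}$, whose total weights $\sum_{j<k}t_j=t_{k-1}^2$ tend to infinity. For two cluster points we have $h=(x'-x'',0)$ and $M_kh=\gamma_0h$. By (16), $\langle\tilde x^k,x'-x''\rangle$ converges, and therefore so does $\langle x^k,x'-x''\rangle$. Passing to the two cluster points gives $x'=x''$. $\square$
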